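# Pruning Private Heads Reshapes the Shared Layer: Water-Filling and Forced Sharpening in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight personalized federated learning prunes each client's private layers and sparsifies the gradients of the shared layers. The shared layers are never pruned, and existing error bounds do not say how they respond to pruning elsewhere. We answer this question for a shared linear layer with randomly pruned heads of width $m$ that retain a fraction $r$ of their weights. From almost every fixed initialization, as the learning rate $\eta$ tends to zero, the algorithm drives the curvature of the heads to $(1+\frac{m-1}{rm})/\eta$, provided the leading task direction is unique. Pruning one weight per round thus reaches the stability limit $2/\eta$, and pruning two exceeds it. We also classify the equilibria of the averaged dynamics. Those obeying an explicit water-filling rule are locally attracting for generic tasks, and all others are linearly unstable. The water level depends on both the pruning and sparsification rates. It gives an exact threshold below which a client's task disappears from the shared representation.

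## I. Introduction

### A. Background and Motivations

Federated learning (FL) at the network edge must cope with heterogeneous data, slow processors and narrow uplinks. Tan, Zhang, Guo, Chang and Quek [1] address these difficulties through parameter decoupling [2]. In each round, a client prunes its private layers, takes a gradient step from the pruned point, and uploads a sparsified gradient of the shared layers. The design is meant to keep the effects of pruning local. Its analysis bounds the average squared gradient norm by a pruning term plus a sparsification term, assuming bounded weights and curvature.

However, the shared layers are trained against heads that are partly erased in every round, and they can adapt to this. We therefore ask: *what do the shared layers learn when only the private layers are pruned?*

An erased head weight regrows in one step by an amount proportional to $\eta$. It can affect the prediction appreciably only if the features have size $\eta^{-1/2}$. We show that the shared layer grows to this scale, and we find its stable spectrum there. Our contributions are the following.

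- **Stable representations.** For arbitrary tasks, width and sparsification rates, every equilibrium of the averaged dynamics outside an explicit water-filling family is linearly unstable. For generic tasks, that family attracts nearby trajectories exponentially (Theorem 1).
- **Forced sharpening.** The stochastic algorithm itself, started from weights of order one, reaches curvature $(1+\frac{m-1}{rm}+o(1))/\eta$. We determine the time this takes to leading order (Theorem 2).
- **Erasure of clients.** We give a necessary and sufficient condition on the two kinds of compression rate for the stable representation to contain every task (Corollary 1).

We use exact gradients and the uniform random masks analyzed in [1]. Convergence of the averaged dynamics is proved globally along the leading task direction and locally in general.

### B. Related Works

*1) Compressed iterates and dropout:* Khaled and Richtárik [3] study the compress-then-step iteration for strongly convex losses and unbiased compressors of small variance. Like [1], they obtain an error bound. For dropout in shallow linear networks, Cavazza et al. [4] and Mianjy, Arora and Vidal [5] show that minimizers threshold singular values, and [5] shows that they equalize the hidden units.

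These are the closest precedents for our classification, which also exhibits thresholding and equalization. Dropout restores the masked weights and is stochastic gradient descent on a fixed objective. Here the masked weights are overwritten, so the heads form Markov chains and that landscape analysis does not apply. Overwriting also fixes the scale of the shared layer, which the dropout objective leaves free.

*2) Shared representations and sharpness:* We use the standard linear model of representation learning in FL [6]. In this model, meta-learning with one-step head adaptation learns features whose squared size is of the order of the inverse inner step size [7], [8]. The limit in [8] is proved for isotropic task covariance and lies below that inverse step size. Head resetting has also been studied empirically [9].

Gradient descent often raises the curvature until it meets $2/\eta$ [10], and linear networks have been analyzed with steps beyond this edge [11]. In our setting the edge is crossed for arbitrarily small steps. Finally, unequal client effort is known to reweight the FL objective [12]. Sparsification enters our formulas through such a reweighting.

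*3) Summary:* To our knowledge, earlier work does not identify the representation produced by repeated partial erasure of the heads. Our main tools are a factorization of the heads' covariance equation and an energy identity for the linearized dynamics.

Section II sets up the model, and Section III proves the results. Section IV treats nonlinear features and open cases. Section V gives examples, and Section VI concludes.

## II. System Model

**Table I. Main notations**

| Notation | Definition |
|---|---|
| $m$, $r$, $k_n$ | head width, retained fraction of head weights, retained fraction of gradient entries |
| $\nu$, $\beta$ | $1/m$, $\ r-\nu$ |
| $\lambda$, $\rho$ | $(1-r)/r$, $\ (1-r)/(1+\beta)$ |
| $A$, $G$, $X$ | $\sqrt\eta B$, $\ A^TA$, $\ I-G$ |
| $P$, $Q$, $Y$ | $I-rX$, $\ I+\beta X$, $\ PQ^{-1}$ |
| $\operatorname{sym}C$, $\operatorname{Diag}C$ | $(C+C^T)/2$, diagonal part of $C$ |
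| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_2$ | Euclidean or Frobenius norm, spectral norm |

### A. Personalized Federated Learning Model

There are $N$ clients with aggregation weights $\gamma_n>0$. They share a base layer $B\in\mathbb R^{d\times m}$. Client $n$ has a private head $w_n\in\mathbb R^m$ and a task $\theta_n\in\mathbb R^d$. With whitened inputs, its excess squared loss is

$$F_n(B,w_n)=\tfrac12\|Bw_n-\theta_n\|^2 .$$

The Hessian in the head is $B^TB$. We call its largest eigenvalue $\|B\|_2^2$ the *head curvature*.

### B. Gradient Sparsification and Model Pruning

Let $R_{n,t}$ be a diagonal binary pruning mask and $K_{n,t}\in\{0,1\}^{d\times m}$ a sparsification mask. Algorithm 1 of [1] reads

$$
\begin{aligned}
\hat w_{n,t}&=R_{n,t}w_{n,t},\qquad e_{n,t}=\theta_n-B_t\hat w_{n,t},\\
w_{n,t+1}&=\hat w_{n,t}+\eta B_t^Te_{n,t},\\
B_{t+1}&=B_t+\eta\sum_n\gamma_nK_{n,t}\odot(e_{n,t}\hat w_{n,t}^T).
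\end{aligned}\tag{1}
$$

**Assumption 1** (Uniform masks). All masks are independent. The mask $R_{n,t}$ retains a uniformly random set of $rm$ coordinates, where $1\le rm\le m-1$. The mask $K_{n,t}$ retains a uniformly random fraction $k_n>0$ of the entries.

This assumption is in force throughout. Define the task matrix

$$S=\sum_n\gamma_nk_n\theta_n\theta_n^T .$$

We suppose $S\neq0$ and write its eigenvalues as $s_1\ge s_2\ge\cdots$, with $s_i=0$ for $i>d$.

### C. Averaged Model

Put $\epsilon=\eta^2$, $A_t=\sqrt\eta B_t$ and $v_{n,t}=\hat w_{n,t}/\sqrt\eta$. Then (1) is exactly

$$
\begin{aligned}
v_{n,t+1}&=R_{n,t+1}(X_tv_{n,t}+A_t^T\theta_n),\\
A_{t+1}&=A_t+\epsilon\phi_t,\qquad \phi_t=\sum_n\gamma_nK_{n,t}\odot[(\theta_n-A_tv_{n,t})v_{n,t}^T].
\end{aligned}\tag{2}
$$

The heads are therefore fast and the base is slow, although they use the same learning rate. With $A$ frozen, second moments of the heads are propagated by

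$$\mathcal T(C)=\mathbb E[RXCXR]=\frac{r}{1-\nu}\big(\beta XCX+(1-r)\operatorname{Diag}(XCX)\big).\tag{3}$$

Let $\Omega$ be the open set of $A$ for which $\mathcal T$ has spectral radius below one. If $\|X\|_2\le1$, then $\mathcal T(I)\preceq rI$, so $A\in\Omega$. Since $\mathcal T(C)\succeq r^2XCX$ for $C\succeq0$, we have $r\|X\|_2<1$ on $\Omega$. In particular, $P,Q\succ0$ there.

For $A\in\Omega$, head $n$ has stationary mean $\mu_n=(\lambda I+G)^{-1}A^T\theta_n$ and a finite covariance $V_n$. Put

$$V=\sum_n\gamma_nk_nV_n,\qquad W=\lambda(\lambda I+AA^T)^{-1}S(\lambda I+AA^T)^{-1},$$

and $M=A^TWA=\lambda\sum_n\gamma_nk_n\mu_n\mu_n^T$. Averaging $\phi_t$ gives the smooth equation

$$\dot A=f(A):=WA-AV,\qquad A\in\Omega.\tag{4}$$

By (2), $V_n=\mathcal T(V_n)+r^{-2}\mathbb E[R\mu_n\mu_n^TR]-\mu_n\mu_n^T$. Hence $V$ is the unique solution of

$$V=\mathcal T(V)+\mathcal N,\qquad \mathcal N=\frac{\operatorname{Diag}M-\nu M}{1-\nu}.\tag{5}$$

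Proposition 5 justifies the averaging.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

Define the *water level* $\tau>0$ and the associated spectrum by

$$\sum_{i=1}^m y_i^\star=m,\qquad y_i^\star=\max\{s_i/\tau,\rho\},\qquad g_i^\star=1+\frac{y_i^\star-1}{r+\beta y_i^\star}.\tag{6}$$

Since $\rho<1$, monotonicity shows that $\tau$ exists and is unique. We have $g_i^\star>0$ if $s_i>\rho\tau$, and $g_i^\star=0$ otherwise. Let $\ell$ count the positive $g_i^\star$.

The *water-filling set* $\mathcal W$ consists of all $A$ such that

$$AA^T=\sum_{i\le\ell}g_i^\star u_iu_i^T,\qquad \operatorname{Diag}Y=I,\tag{7}$$

for some orthonormal $u_i$ with $Su_i=s_iu_i$.

The next assumption holds for generic spectra and for every $S$ of rank one. It is needed only for nonlinear attraction.

**Assumption 2** (Nondegeneracy). We have $s_{\ell+1}<\tau y_m^\star$, and no nonempty proper subfamily of $y_1^\star,\dots,y_m^\star$ has mean one.

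We need two lemmas about (5).

**Lemma 1.** *Let $V$ be symmetric and put $Z=M-\operatorname{sym}(GV)$, so that $Z=\dot G/2$ along (4). Then (5) is equivalent to the two conditions*

$$D:=\operatorname{sym}(PVQ)+\nu Z\ \text{ is diagonal},\tag{8}$$

$$\operatorname{Diag}(PVX-Z)=0.\tag{9}$$

*When they hold,*

$$D=(1-\nu)V-r\beta XVX+\nu M=\operatorname{Diag}\big(r(1-r)XVX+M\big).\tag{10}$$

*Proof.* Multiplying (5) by $1-\nu$ gives the second equality in (10). Substituting $M=Z+V-\operatorname{sym}(XV)$ and $\nu=r-\beta$ gives the first. Thus (8) is the off-diagonal part of (5). The diagonal part is $\operatorname{Diag}(V-rXVX-M)=0$, which the same substitution turns into (9). ∎

**Lemma 2.** *Suppose that $A$ has no zero column, $\operatorname{rank}M=\operatorname{rank}A$, and (5) has a solution $V\succeq0$. Then $A\in\Omega$.*

*Proof.* Since $\ker M=\ker A$, the columns $b_j$ of $M^{1/2}$ are nonzero. For any $z$,

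$$(1-\nu)z^T\mathcal Nz=\sum_j\|z_jb_j\|^2-\frac1m\Big\|\sum_jz_jb_j\Big\|^2\ge0.$$

If this vanishes for some $z\ne0$, all $z_jb_j$ coincide. Then $G$ has rank one and every $z_j$ is nonzero. In this situation, a singular $X$ has $\|X\|_2\le1$, and we are done. For invertible $X$ we have $X\mathcal NX\ne0$, and (3) gives $z^T\mathcal T(\mathcal N)z>0$.

We may therefore assume $\mathcal N+\mathcal T(\mathcal N)\succ0$. Iterating (5) gives $\sum_k\mathcal T^k(\mathcal N)\preceq V$, so $\mathcal T^k(\mathcal N+\mathcal T(\mathcal N))\to0$. Since $\mathcal T$ preserves the semidefinite order, $\mathcal T^k\to0$. ∎

The argument now has five steps. Proposition 1 describes all equilibria, and Propositions 2 and 3 decide their stability. Proposition 4 solves the dynamics along the leading task direction. Proposition 5 transfers trajectories of (4) to the algorithm.

**Proposition 1.** *Let $A\in\Omega$ be an equilibrium. Then $G,V,D$ have a common orthonormal eigenbasis $z_1,\dots,z_m$. Write $g_i,x_i,p_i,q_i,y_i,\omega_i$ for the eigenvalues of $G,X,P,Q,Y,V$, and $r(1-r)\tau_i$ for those of $D$. Put $a_i=\sqrt{g_i}$ and $\tilde s_i=\tau_iy_i$, and call $i$ active if $g_i>0$.*

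1. *For active $i$, the unit vector $u_i=Az_i/a_i$ satisfies $Wu_i=\omega_iu_i$ and $Su_i=\tilde s_iu_i$.*
2. *Call an eigenspace of $D$ a block, and the corresponding $\tau_i$ its level. Blocks are coordinate subspaces. On each block of positive level, $Y$ has unit diagonal.*

*Moreover, $\mathcal W$ is nonempty and consists of equilibria in $\Omega$, with $V=r(1-r)\tau(PQ)^{-1}$.*

*Proof.* From $WA=AV$ we get $M=GV$. Thus $G$ and $V$ commute, $Z=0$, and $D=PQV$. Using $p_i=r(\lambda+g_i)$,

$$\omega_i=\frac{r(1-r)\tau_i}{p_iq_i}=\frac{\lambda\tilde s_i}{(\lambda+g_i)^2}.\tag{11}$$

Applying $WA=AV$ to $z_i$ proves the first claim. Equation (9) becomes $\operatorname{Diag}(DQ^{-1}X)=0$. The second claim follows from

$$I-Y=(r+\beta)Q^{-1}X.\tag{12}$$

For the last assertion, the spectrum $g^\star$ gives $q_i=(r+\beta)/(r+\beta y_i^\star)>0$ and $p_i=y_i^\star q_i$. A real symmetric matrix of trace $m$ is orthogonally similar to one with unit diagonal [13]. Multiplying $A$ on the right by an orthogonal matrix therefore achieves (7).

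For $A\in\mathcal W$, the stated $V$ satisfies $WA=AV$, (8) and (9). A zero column would give $Y_{jj}=\rho\ne1$, and $M=GV$ has the rank of $A$. Lemma 2 applies. ∎

To study stability we linearize at an arbitrary equilibrium. A prime denotes the derivative in the direction $E$, and the linearized equation is

$$\dot E=JE=W'A+WE-EV-AV'.$$

Put $\Gamma=G'$, $\Pi=(AA^T)'$ and $\Delta=D'$. Then

$$W'=-(\lambda I+AA^T)^{-1}\Pi W-W\Pi(\lambda I+AA^T)^{-1}.$$

First take $E=uz_i^T$, where $u\perp\operatorname{range}A$ and $Su=su$. Here $G'=M'=0$, so $V'=0$. Substitution gives

$$JE=\Big[\frac s\lambda-\omega_i-g_i\Big(\frac{\omega_i}{\lambda}+\frac{s}{\lambda(\lambda+g_i)}\Big)\Big]E=\frac{s-\tilde s_i}{\lambda+g_i}E.\tag{13}$$

The complementary subspace, where $\operatorname{range}E\subseteq\operatorname{range}A$, is also invariant. On it, put $E_{ij}=u_i^TEz_j$ for active $i$, and $E_{ij}=0$ otherwise. Until the end of Proposition 3, entries of $m\times m$ matrices refer to the basis $(z_i)$, while $\operatorname{Diag}$ refers to the standard basis. We have

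$$\Gamma_{ij}=a_iE_{ij}+a_jE_{ji},\qquad \Pi_{ij}:=a_jE_{ij}+a_iE_{ji},$$

where $\Pi_{ij}=u_i^T\Pi u_j$ for active pairs and $\Pi_{ij}=0$ otherwise. For each pair $(i,j)$, define

$$\sigma=p_iq_j+p_jq_i,\qquad \kappa=r\Big(\frac{\omega_i}{p_j}+\frac{\omega_j}{p_i}\Big),\qquad \chi=\frac{\omega_i(rq_i-\beta p_i)+\omega_j(rq_j-\beta p_j)}{\sigma}.$$

Differentiating (4) and (8), with $Z'=\dot\Gamma/2$, yields

$$
\begin{aligned}
\dot E_{ij}&=(\omega_i-\omega_j)E_{ij}-\kappa a_j\Pi_{ij}-a_iV'_{ij},\\
\sigma V'_{ij}&=2\Delta_{ij}-\sigma\chi\Gamma_{ij}-\nu\dot\Gamma_{ij}.
\end{aligned}\tag{14}
$$

We record three identities. The first two follow from (11), $r(g_i-g_j)=p_i-p_j$ and $\beta(g_i-g_j)=q_j-q_i$:

$$\omega_i-\omega_j+\kappa(g_i-g_j)=\frac{r(1-r)(\tilde s_i-\tilde s_j)}{p_ip_j},\tag{15}$$

$$\omega_i-\omega_j+\chi(g_i-g_j)=\frac{2r(1-r)(\tau_i-\tau_j)}{\sigma},\tag{16}$$

$$\sigma-\nu(g_i+g_j)=2(1-\nu-r\beta x_ix_j)>0.\tag{17}$$

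Positivity holds because $r\beta|x_ix_j|\le\beta/r<1-\nu$.

**Proposition 2.** *At every equilibrium in $\Omega\setminus\mathcal W$, the Jacobian $J$ has a positive eigenvalue.*

*Proof.* If all levels vanish, then $SA=0$. Apply (13) to a leading eigenvector of $S$.

Suppose there are two distinct levels. The $y_i$ have mean one on each positive block. We can thus choose $i$ in the higher block with $y_i\ge1$, and $j$ in the lower block with $\tilde s_j\le\tau_j$. Then $i$ is active and

$$\tilde s_i\ge\tau_i>\tau_j\ge\tilde s_j.$$

Let $E$ have only the entries $E_{ij}$ and $E_{ji}$. Both $G'$ and $M'$ are multiples of $z_iz_j^T+z_jz_i^T$. By (5) and (10), $D$ is a function of $(G,M)$ that is invariant under conjugation by diagonal sign matrices. Flipping the signs on the block of $i$ fixes $(G,M)$ and negates $(G',M')$. Hence $\Delta=0$, and by (14) and (17) these perturbations form an invariant subspace.

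If $j$ is inactive, (14) and (16) give

$$(\sigma-\nu g_i)\dot E_{ij}=2r(1-r)(\tau_i-\tau_j)E_{ij},$$

which is unstable. If $j$ is active, put $\xi=(E_{ij},E_{ji})^T$, $b=(a_i,a_j)^T$ and $\bar b=(a_j,a_i)^T$. Then

$$\Big(I-\frac\nu\sigma bb^T\Big)\dot\xi=-H\xi,\qquad H=\kappa\bar b\bar b^T-\chi bb^T-(\omega_i-\omega_j)\operatorname{diag}(1,-1).$$

The matrix on the left is positive definite by (17). Expanding $\det H$ gives minus the product of the left sides of (15) and (16). Thus $\det H<0$, and there is a positive eigenvalue.

Finally, suppose there is a single level $\tau_0>0$ and (13) gives no positive eigenvalue. Then the active $\tilde s_i$ are the largest eigenvalues of $S$, and each exceeds $\rho\tau_0$. If some index is inactive, it has $y_i=\rho$, so all remaining eigenvalues of $S$ are at most $\rho\tau_0$. After sorting, $y_i=\max\{s_i/\tau_0,\rho\}$. Since $\operatorname{Diag}Y=I$, we get $\tau_0=\tau$ and $A\in\mathcal W$. ∎

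At a point of $\mathcal W$, the matrix $\Delta$ couples all the pairs $(i,j)$. An energy identity controls this coupling.

**Proposition 3.** *At every $A\in\mathcal W$, the linearized flow is bounded in forward time, and all nonzero eigenvalues of $J$ have negative real part. Under Assumption 2, $\mathcal W$ is a smooth compact manifold with tangent space $\ker J$.*

*Proof.* The eigenvalues (13) are nonpositive, and they are negative under Assumption 2. It remains to treat (14).

Put $\delta=r(1-r)\tau$ and $\Lambda=(V-\delta(PQ)^{-1})'$. Differentiating $\operatorname{sym}(P\,\delta(PQ)^{-1}Q)=\delta I$ shows that $\Lambda_{ij}=V'_{ij}+\chi\Gamma_{ij}$. The right side of (16) now vanishes, so (14) becomes

$$\dot E_{ij}=-(\kappa-\chi)a_j\Pi_{ij}-a_i\Lambda_{ij},\qquad \sigma\Lambda_{ij}=2\Delta_{ij}-\nu\dot\Gamma_{ij}.\tag{18}$$

Here $\chi\le r(\omega_iq_i+\omega_jq_j)/\sigma<\kappa$. Define the symmetric bilinear forms

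$$
\begin{aligned}
\mathsf m_{ij}(E,F)&=\sigma(E_{ij}F_{ij}+E_{ji}F_{ji})-\nu\Gamma_{ij}(E)\Gamma_{ij}(F),\\
\mathsf h_{ij}(E,F)&=\sigma(\kappa-\chi)\Pi_{ij}(E)\Pi_{ij}(F).
\end{aligned}
$$

The second is positive semidefinite. By Cauchy–Schwarz and (17), the first is positive definite in $(E_{ij},E_{ji})$. Multiply the $(i,j)$ and $(j,i)$ equations for $\dot E$ by $F_{ij}$ and $F_{ji}$, add, and eliminate $\Lambda_{ij}$. This gives

$$-2\Delta_{ij}\Gamma_{ij}(F)=\mathsf m_{ij}(\dot E,F)+\mathsf h_{ij}(E,F).\tag{19}$$

Next, differentiating (9) gives

$$\operatorname{Diag}\big(\operatorname{sym}(P\Lambda X)-\delta Q^{-1}\Gamma Q^{-1}-\tfrac12\dot\Gamma\big)=0.\tag{20}$$

With $l=(p_ix_j+p_jx_i)/\sigma$, we have $\operatorname{sym}(P\Lambda X)_{ij}=l(\Delta_{ij}-\frac\nu2\dot\Gamma_{ij})$. Define

$$
\begin{aligned}
b_{ij}&=\frac{\delta}{q_iq_j}>0,\qquad c_{ij}=\frac{1+\nu l}{2}=\frac{1-r^2x_ix_j}{\sigma}>0,\\
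d_{ij}&=l-\frac12\Big(\frac{x_i}{q_i}+\frac{x_j}{q_j}\Big)=\frac{(y_i-y_j)^2}{2(r+\beta)(y_i+y_j)}\ge0,
\end{aligned}
$$

where the last equality uses (12). Since $\Delta$ is diagonal in the standard basis and $\operatorname{Diag}Y=I$, we have $\operatorname{tr}(\Delta^2Q^{-1}X)=0$. Take the inner product of (20) with $\Delta$ and subtract this trace. The result is

$$\sum_{i,j}d_{ij}\Delta_{ij}^2=\sum_{i,j}\Delta_{ij}\big(b_{ij}\Gamma_{ij}+c_{ij}\dot\Gamma_{ij}\big).$$

Now apply (19) with $F=E$ and $F=\dot E$. The positive definite quadratic form

$$\mathcal E=\frac12\sum_{i,j}\big[b_{ij}\mathsf m_{ij}(E,E)+c_{ij}\mathsf h_{ij}(E,E)\big]$$

satisfies

$$\dot{\mathcal E}=-\sum_{i,j}\big[2d_{ij}\Delta_{ij}^2+b_{ij}\mathsf h_{ij}(E,E)+c_{ij}\mathsf m_{ij}(\dot E,\dot E)\big].\tag{21}$$

Every solution is therefore bounded and has $\int_0^\infty\|\dot E\|^2<\infty$. This proves the first assertion.

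Under Assumption 2, a diagonal matrix commuting with $Y$ is scalar. Otherwise $Y$ would have a proper diagonal block, whose eigenvalues would have mean one. Also $s_\ell>s_{\ell+1}$, so $\mathcal W$ lies in the single orbit $\{AO:O^TO=I\}$.

Consider $\operatorname{Diag}Y$ as a map from this orbit to the diagonal matrices of trace $m$. A diagonal matrix orthogonal to every commutator $[Y,C]$ with $C$ skew must commute with $Y$. The map is thus a submersion along $\mathcal W$, and $\mathcal W$ is a compact manifold.

If $JE=0$, then (21) gives $\Pi=0$ and $[\Delta,Y]=0$, so $\Delta$ is scalar. Equation (18) at an active pair $(i,i)$ forces $\Delta=0$, and hence $\Lambda=0$. Then (20) says that $\operatorname{Diag}Y'=0$. Since $\Pi=0$ means that $E$ is tangent to the orbit, $E$ is tangent to $\mathcal W$. The converse holds because $f$ vanishes on $\mathcal W$. ∎

Weights of order one correspond to $A_0=O(\sqrt\eta)$, which is far from $\mathcal W$. Such trajectories leave the origin along a leading eigenvector $u_1$ of $S$. We solve that regime globally. Put

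$$g_\circ=1+\frac{m-1}{rm}.$$

**Proposition 4.** *If $A(0)=u_1a(0)^T$ and $a(0)\in\mathbb R^m$ has no zero entry, the solution of (4) stays in a compact subset of $\Omega$. It converges to $u_1a^T$ with $a_j^2=g_\circ/m$ for all $j$.*

*Proof.* The form $A=u_1a^T$ is preserved, and $\dot a=\omega a-Va$, where $g=\|a\|^2$ and $\omega=\lambda s_1/(\lambda+g)^2$. Write

$$x=1-g,\qquad c_j=a_j^2,\qquad \varsigma=a^TVa,\qquad \zeta=1-\nu-r\beta x.$$

On $\Omega$ we have $g<1+1/r$ and $1-\nu\pm r\beta x\ge1-r$. Since $M=\omega aa^T$, the diagonal of (5) and equation (10) give

$$(1-r)V_{jj}=-2ra_j(Va)_j+(r\varsigma+\omega)c_j,\qquad D_{jj}=(1-r)V_{jj}+r\omega c_j.\tag{22}$$

Apply (10) to $a$, using $XVXa=x(Va-\varsigma a)$. This yields $(Va)_j=\psi(c_j)a_j$, with

$$\psi(c)=\frac{r\varsigma(c-\beta x)+\omega((1+r)c-\nu g)}{\zeta+2rc},\qquad \dot c_j=2c_j(\omega-\psi(c_j)).\tag{23}$$

*Equalization.* For $0\le c\le g$,

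$$\frac{\partial\psi}{\partial c}=\frac{r\varsigma(1-\nu+r\beta x)+\omega((1+r)\zeta+2r\nu g)}{(\zeta+2rc)^2}$$

is bounded below by a constant $C_0>0$. The $c_j$ solve the same scalar equation, so their order is preserved. Hence

$$\frac{d}{dt}\log\frac{c_{\max}}{c_{\min}}\le-2C_0(c_{\max}-c_{\min}).\tag{24}$$

By (9), $\dot g=2\operatorname{tr}(XPV)\ge0$ when $g\le1$. Thus $g$ and all $c_j$ stay bounded away from zero.

*Compactness.* The identity $\varsigma=\sum_jc_j\psi(c_j)$ reads $\varsigma(1-\Theta)=\omega\Xi$, where

$$\Theta=\sum_j\frac{rc_j(c_j-\beta x)}{\zeta+2rc_j},\qquad \Xi=\sum_j\frac{c_j((1+r)c_j-\nu g)}{\zeta+2rc_j}\ge\sum_j\frac{rc_j^2}{\zeta+2rc_j}.$$

The inequality is Chebyshev's sum inequality, since $\nu g$ is the mean of the $c_j$. So $\Theta<1$, and $\varsigma$ is comparable to $1/(1-\Theta)$.

On $g\le2$, a compact subset of $\Omega$, the quantity $\varsigma$ is bounded. For $g\ge2$, write the terms of $\Theta$ as

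$$\frac{c_j(rc_j+\xi)}{1-\nu+\xi+2rc_j},\qquad \xi=r\beta(g-1).$$

They increase in both $c_j$ and $\xi$. All partial derivatives of $\Theta$ are therefore nonnegative and bounded, and the one in $c_{\max}\ge2/m$ is bounded away from zero. By (23), $\dot\Theta\le C_1-C_2\varsigma$ for positive constants $C_1,C_2$. Consequently $\Theta$ stays away from one and $\varsigma$ is bounded.

By (22) and (23), $V$ is bounded. Every limit point of the trajectory then satisfies Lemma 2 and lies in $\Omega$. Thus the solution is global, and (24) gives $c_{\max}/c_{\min}\to1$.

*The limit.* When all $c_j=\nu g$, we have $\varsigma=g\psi$, and (23) gives

$$\psi=\frac{\omega r\nu g}{r\nu g+(1-rx)(1-\nu+rx)}.$$

The denominator is positive because $\psi\ge0$. At such points $\dot g=2g(\omega-\psi)$ has the sign of $1-\nu+rx=r(g_\circ-g)$. By compactness and equalization, for each $\varepsilon>0$, $g$ eventually moves toward $g_\circ$ at a speed bounded below whenever $|g-g_\circ|\ge\varepsilon$. Hence $g\to g_\circ$. ∎

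The last step uses the Poisson-equation method of stochastic approximation [14]. Membership in $\Omega$ controls only second moments of the heads, so we work with moments of order slightly above two. Put $h_t=1+\sum_n\|v_{n,t}\|^2$.

**Proposition 5.** *Let $\mathcal K\subset\Omega$ be compact, and let $t_{\mathcal K}$ be the first exit time of $A_t$ from it. There is $\alpha\in(1,2]$ with the following property, and $\alpha=2$ is allowed if $\|A\|_2\le1$ on $\mathcal K$. Uniformly for $A_0\in\mathcal K$, $h_0=O(1/\eta)$ and $1\le T=O(\log(1/\eta))$,*

$$\max_{t\le\min\{T/\epsilon,\,t_{\mathcal K}\}}\Big\|A_t-A_0-\epsilon\sum_{j<t}f(A_j)\Big\|=O_P\big((\epsilon^{\alpha-1}T)^{1/\alpha}\big).$$

*Also, $h_t\mathbf 1_{\{t<t_{\mathcal K}\}}=O_P(1)$ at $t=\lfloor T/\epsilon\rfloor$.*

*Proof.* Let $L(A)=\sum_{k\ge0}(\mathcal T^*)^k(I)$ and $\mathcal V(A,v)=\sum_nv_n^TL(A)v_n$. Since $\mathcal T^*L=L-I$, the step $v_n\mapsto R_nXv_n$ contracts $\mathcal V$ in expectation, uniformly on $\mathcal K$. The ratio of new to old values is bounded. By continuity, the step also contracts $\mathcal V^\alpha$ for some $\alpha\in(1,2]$, even if $A$ moves by a sufficiently small amount. If $\|A\|_2\le1$, use $L=I$ instead. The ratio is then at most one and has mean at most $r$, so $\alpha=2$ works.

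We have $\|\phi_t\|\le Ch_t$ and $h_{t+1}\le Ch_t$ on $\mathcal K$. Let $t_*$ be the first time that $A_t\notin\mathcal K$ or $\epsilon h_t>\varepsilon_1$, for a small constant $\varepsilon_1$. The affine term in (2) is bounded, so for some $c>0$,

$$\mathbb E[h_t^\alpha;t<t_*]\le C\big(1+(1-c)^th_0^\alpha\big),\qquad \mathbb E\sum_{t\le\min\{T/\epsilon,\,t_*\}}h_t^\alpha\le \frac{CT}{\epsilon}.\tag{25}$$

The probability of stopping by time $T/\epsilon$ because $h_t$ is large is thus $O(\epsilon^{\alpha-1}T)=o(1)$. Together with (25), this proves the last claim.

Let $\bar\phi(A,v)$ be $\phi$ with each $K_n$ replaced by its mean, and let $\mathcal P_A$ be the transition operator of the frozen heads. On sums of quadratic polynomials in the individual $v_n$, this operator is block triangular, with diagonal blocks $1$, $rX$ and $\mathcal T^*$. Hence $U=\sum_{k\ge0}(\mathcal P_A^k\bar\phi-f)$ is quadratic in $v$, is smooth in $A$, and solves $U-\mathcal P_AU=\bar\phi-f$. Therefore

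$$\phi_j-f(A_j)=\xi_j+U(A_j,v_j)-U(A_j,v_{j+1}),$$

where the $\xi_j$ are martingale differences bounded by $Ch_j$.

Sum up to the stopping time and multiply by $\epsilon$. Real martingale differences satisfy $\mathbb E|\sum\xi_j|^\alpha\le2\sum\mathbb E|\xi_j|^\alpha$ [15]. With Doob's inequality and (25), the maximum of the martingale term has $\alpha$-th moment $O(\epsilon^{\alpha-1}T)$. The same bound holds for the two boundary terms of the telescoping sum. The remaining terms satisfy

$$\|U(A_j,v_j)-U(A_{j-1},v_j)\|\le C\epsilon h_{j-1}^2\le C\epsilon^{\alpha-1}h_{j-1}^\alpha,$$

and they contribute $O(\epsilon^{\alpha-1}T)$ in expectation. ∎

We can now state the main results.

**Theorem 1** (Stable representations). *An equilibrium of (4) has no eigenvalue with positive real part if and only if it belongs to $\mathcal W$. The initial points whose trajectories converge to a point of $\Omega\setminus\mathcal W$ form a Lebesgue null set. Under Assumption 2, every point of $\mathcal W$ is Lyapunov stable, and every trajectory starting sufficiently near $\mathcal W$ converges exponentially to a point of $\mathcal W$.*

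*Proof.* The first claim combines Propositions 1–3.

For the second we follow [16]. By the center-stable manifold theorem [17, Thm. III.7], an equilibrium with a positive eigenvalue has a neighborhood in which the points that never leave lie on a $C^1$ disc of positive codimension. Countably many such neighborhoods cover the unstable equilibria. The preimages of their discs under the integer-time flow maps are null sets.

For the third we use [18, Thm. 2.1]. It gives stability and exponential convergence to a nearby equilibrium under three conditions:

- the equilibria locally form a $C^1$ manifold with tangent space $\ker J$;
- the eigenvalue zero, if present, is semisimple;
- all other eigenvalues have negative real part.

Proposition 3 supplies these, since boundedness of the linearized flow implies semisimplicity. There are no other equilibria near $\mathcal W$, because the implicit function theorem confines the nearby zeros of $f$ to a manifold of dimension $\dim\ker J=\dim\mathcal W$. ∎

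**Theorem 2** (The stochastic algorithm). *Consider (1) with fixed initial heads, and fix $\varepsilon>0$.*

*(a) Suppose $s_1>s_2$. Fix any $B_0$ such that $B_0^Tu_1$ has no zero entry, and put*

$$t_\eta=\frac{1-r}{2rs_1}\cdot\frac{\log(1/\eta)}{\eta^2}.$$

*With probability tending to one as $\eta\to0$,*

$$\Big|\,\eta\|B_t\|_2^2-\Big(1+\frac{m-1}{rm}\Big)\Big|\le\varepsilon$$

*holds for at least $\eta^{-2}$ consecutive rounds in $[(1-\varepsilon)t_\eta,(1+\varepsilon)t_\eta]$.*

*(b) Suppose $B_0=A_0/\sqrt\eta$, where the trajectory of (4) from $A_0$ converges to $A_\infty\in\mathcal W$. There is $T_1$ such that, for every fixed $T_2>T_1$, with probability tending to one,*

$$\|\sqrt\eta B_t-A_\infty\|\le\varepsilon\quad\text{whenever }T_1\le\eta^2t\le T_2.$$

*Proof.* Apply Proposition 5 to a compact neighborhood of a trajectory of (4). By Gronwall's inequality, $A_t$ tracks that trajectory in probability over any fixed interval of the time $\epsilon t$. This proves (b).

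For (a), put $b=s_1/\lambda$. Fix a small $\varrho>0$ and define $T_\eta$ by $\sqrt\eta\,e^{bT_\eta}=\varrho$, so that $T_\eta/\epsilon\sim t_\eta$. Let $A(\cdot)$ solve (4) from $\sqrt\eta B_0$. Near zero,

$$f(A)=SA/\lambda+O(\|A\|^3).$$

Variation of constants and a continuity argument give $\|A(s)\|\le2\|B_0\|\sqrt\eta\,e^{bs}$ on $[0,T_\eta]$, and

$$A(T_\eta)^Tu_1=\varrho B_0^Tu_1+O(\varrho^3).$$

For small $\varrho$, the entries of this vector are bounded away from zero uniformly in $\eta$.

Let $A^\perp=(I-u_1u_1^T)A$. The subspace $A^\perp=0$ is invariant, so

$$\dot A^\perp=SA^\perp/\lambda+O(\|A\|^2\|A^\perp\|).$$

Hence $\|A^\perp(T_\eta)\|\le C\sqrt\eta\,e^{s_2T_\eta/\lambda}\to0$.

On a small ball containing this trajectory in its interior, $f$ has Lipschitz constant at most $3b/2$. Proposition 5 with $\alpha=2$ and Gronwall's inequality bound the tracking error up to $T_\eta$ by

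$$O_P\big(\eta\sqrt{T_\eta}\,e^{3bT_\eta/2}\big)=O_P\big(\eta^{1/4}\sqrt{\log(1/\eta)}\big)=o_P(1).$$

At the end of this period, $h_t=O_P(1)$.

Every sequence $\eta\to0$ has a subsequence along which $A(T_\eta)\to u_1a^T$, where $a$ has no zero entry. By Proposition 4, the trajectory from this point has $|\|A\|_2^2-g_\circ|\le\varepsilon/2$ after a fixed time $T'$. Restart the algorithm at round $\lfloor T_\eta/\epsilon\rfloor$ and track this trajectory up to time $T'+2$. The desired probability tends to one along the subsequence. As the sequence was arbitrary, (a) follows. ∎

**Remark 1.** We have $g_\circ=2$ when one weight is pruned per round, and $g_\circ>2$ when at least two are. In the latter case, suppose a client receives $B_t$ during the window of Theorem 2(a), with $\varepsilon<g_\circ-2$. If it fine-tunes its head at the same learning rate without pruning, any error along the top eigenvector of $B_t^TB_t$ grows geometrically. The heads have come to depend on pruning for their stability.

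**Remark 2.** The analysis in [1] assumes bounded weights and $\eta\le3/L_2$, where $L_2$ is a smoothness constant. In the setting of Theorem 2(a), no weight bound independent of $\eta$ holds along the trajectory. Any valid $L_2$ satisfies $\eta L_2\ge g_\circ-o(1)$. If $r<(m-1)/(2m)$, then $g_\circ>3$, so the step-size condition fails for all sufficiently small $\eta$.

### B. Problem Formulation

Theorem 1 turns the requirement that every client be represented into a constraint on the rates.

**Corollary 1.** *Suppose the tasks span a subspace $\mathcal S$ of dimension $j\le m$, and let $A\in\mathcal W$.*

1. *The range of $A$ equals $\mathcal S$ if and only if*
$$s_j>\pi\operatorname{tr}S,\qquad \pi=\frac{1-r}{2rm-1+j(1-r)}.\tag{26}$$
2. *Suppose the tasks are nonzero and mutually orthogonal. Then $A^T\theta_n=0$ if and only if $\gamma_nk_n\|\theta_n\|^2\le\rho\tau$. Such a client has no head that improves on the zero predictor.*
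3. *We always have $\|A\|_2^2\ge1$. If at least $2j$ weights are pruned per round, then $\|A\|_2^2>2$.*

*Proof.* If $\ell=j$, then (6) gives $\tau=\operatorname{tr}S/(m-(m-j)\rho)$, and $\rho\tau=\pi\operatorname{tr}S$. Conversely, under (26) this value of $\tau$ solves (6) with $\ell=j$.

For orthogonal tasks, $\theta_n$ is an eigenvector of $S$ with eigenvalue $\gamma_nk_n\|\theta_n\|^2$. This proves the second claim.

For the third, $y_1^\star\ge(m-(m-j)\rho)/j\ge1$, so $g_1^\star\ge1$. Moreover, $g_1^\star>2$ exactly when $y_1^\star>(1+r)/(1-\beta)$. The lower bound exceeds this value when $m(1-\beta)>2j$, that is, when $(1-r)m\ge2j$. ∎

For fixed $r$, condition (26) is the linear matrix inequality

$$\sum_n\gamma_nk_n\big(\theta_n\theta_n^T-\pi\|\theta_n\|^2I\big)\succ0\quad\text{on }\mathcal S.$$

It is convex in the sparsification rates and depends only on their ratios. The objective in [1] improves whenever any $k_n$ increases. Yet raising the rates of well-connected clients can violate (26) and erase a client whose own rate has not changed.

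## IV. Extensions and Future Works

The curvature formula extends to equilibria of overparameterized nonlinear networks, with arbitrary data and client-specific pruning rates. Let $F_n=\frac12\|\Phi_n(\vartheta)w_n-\mathbf y_n\|^2$, where $\Phi_n(\vartheta)$ is the feature matrix of client $n$ and $\vartheta$ is the shared parameter. Let client $n$ retain a fraction $r_n$ of its head, with $1\le r_nm\le m-1$.

**Proposition 6.** *Suppose that, at $\vartheta$, each $A_n=\sqrt\eta\,\Phi_n(\vartheta)$ lies in the set $\Omega$ for its rate, and the averaged shared update vanishes. Suppose also that $\vartheta\mapsto(\Phi_1,\dots,\Phi_N)$ has a surjective differential there. If $\Phi_n^T\mathbf y_n$ has $m_n\ge1$ nonzero entries, then $\Phi_n^T\Phi_n$ has the eigenvalue*

$$\frac1\eta\Big(1+\frac{m_n-1}{1+m_n(r_n-1/m)}\Big).$$

*For $m_n=m$, this equals $(1+\frac{m-1}{r_nm})/\eta$.*

*Proof.* Let $f_n$ be the field (4) for $S=\mathbf y_n\mathbf y_n^T$ and rate $r_n$. The averaged update is a positive multiple of $\sum_n\gamma_nk_n(d\Phi_n)^*[f_n(A_n)]$. Surjectivity forces every $f_n(A_n)=0$.

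By Proposition 1, exactly one active index, say $1$, has $\tilde s_1>0$, and $z_1$ is parallel to $\Phi_n^T\mathbf y_n$. All other indices in its block are inactive. On that block, $Y=\rho I+(y_1-\rho)z_1z_1^T$ has unit diagonal, so $z_1$ has full support there. The block therefore has size $m_n$, and $y_1=m_n-(m_n-1)\rho$. Substituting in $g_1=1+(y_1-1)/(r+\beta y_1)$ with $r=r_n$ gives the formula. ∎

Proposition 6 does not assert stability. In the linear model, we have not proved that almost every trajectory of (4) converges, and our stochastic statements have finite horizons. Minibatch noise changes (5), while magnitude pruning makes the masks depend on the state. These cases remain open.

## V. Numerical Examples

Table II evaluates the formulas above; it does not report simulations. We take $m=100$. The third column is the normalized curvature reached in Theorem 2(a).

For the last column, take 100 equally weighted clients with orthonormal tasks. Ninety-nine upload full gradients, and one uses rate $k$. By (26), that client is absent from the stable representation exactly when $k\le99\pi/(1-\pi)$.

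**Table II. Curvature and erasure threshold**

| Retained fraction $r$ | Weights pruned per round | $g_\circ$ | Erasure threshold for $k$ |
|---|---|---|---|
| 0.99 | 1 | 2.00 | 0.005 |
| 0.90 | 10 | 2.10 | 0.052 |
| 0.80 | 20 | 2.24 | 0.111 |
| 0.50 | 50 | 2.98 | 1/3 |
| 0.30 | 70 | 4.30 | 0.540 |

The network in this example is wide enough to fit every task. Without pruning, every exact fit is a fixed point of (1), whatever the sparsification rates. With pruning and equal sparsification rates, (26) holds and every task is represented. The erasure comes from the two compressions acting together.

## VI. Conclusions

In the linear representation model, randomly pruning the private heads determines the scale, spectrum and rank of the stable shared layer. Its spectrum follows the water-filling rule (6), and every other equilibrium is unstable. From generic initial weights of order one, pruning two weights per round carries the head curvature beyond $2/\eta$ for all small $\eta$, with high probability. Unequal sparsification can then remove a client's task entirely, and (26) states exactly which rates avoid this at the stable equilibria.
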